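# Who Sets the Price: A Short Analysis of the Auction for Mixed Utility and Value Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms sell slots both to *utility maximizers*, who seek profit, and to *value maximizers*, who seek as many clicks as they can afford. Lv et al. (2023) gave an auction for such bidders that is truthful in both value and class, generalizes VCG and GSP, and obtains at least half of the optimal liquid social welfare. We give a short, self-contained proof of their theorem for the same auction. One induction controls the prices, one counting argument excludes every kind of misreport, and one summed inequality gives the welfare bound. Like the original proof, ours uses distinct values and distinct click-through rates. We also show that the theorem fails as stated when rates coincide, and that a limit of the auction then keeps every guarantee except that a value maximizer may be able to buy the same clicks more cheaply.

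## Introduction

Online advertising slots are commonly sold by the Vickrey–Clarke–Groves (VCG) mechanism or by the generalized second price (GSP) auction (Edelman, Ostrovsky, and Schwarz 2007; Varian 2007). Which of the two is truthful depends on what advertisers want. VCG suits a *utility maximizer* (UM), who subtracts her payment from her value. GSP suits a *value maximizer* (VM), a model of auto-bidding in which the payment acts mainly as a constraint (Wilkens, Cavallo, and Niazadeh 2017).

Lv et al. (2023) considered markets with both classes, where a bidder may lie about her class as well as her value. Their main result concerns an auction that they call MPR.

**Main Theorem (Lv et al. 2023).** *Suppose that values are distinct and click-through rates are strictly increasing. Then MPR is incentive compatible and individually rational, equals VCG when all bidders are UMs and GSP when all are VMs, and obtains at least half of the optimal liquid social welfare.*

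The original proof of incentive compatibility follows a misreport through the rounds of the algorithm. It rests on four lemmas and branches on the bidder's true class, her new position among the UMs, and her reported class. The welfare bound then needs a sequence of exchanges leading to the optimal allocation. This raises a question: *can both guarantees be read off the final prices?*

We show that they can. The final prices have two properties. No bidder envies another slot, apart from a VM facing a price exactly equal to her value. Moreover, each price is set by a bidder in a *lower* slot, who would want to move up if that price fell. Now consider all bidders who benefit from a misreport. By the first property, they can only have traded slots among themselves, and the lowest of these slots has become cheaper. The bidder who set its price is outside the group, and she now envies it. This contradiction proves incentive compatibility without ever examining what the misreport was.

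The contribution of this note is twofold. First, it gives the proof just outlined, together with a three-line proof of the welfare bound. Neither relies on an outside theorem. The counting idea comes from the blocking lemma for stable matchings (Gale and Sotomayor 1985; Demange and Gale 1985), and the welfare inequality comes from the study of GSP equilibria (Paes Leme and Tardos 2010). Our part is to show that MPR's price rule supplies what these ideas need, even at exact price ties. Second, we treat equal click-through rates. The model of Lv et al. allows them, but their proof divides by differences of rates. We give a counterexample for that case and a repair.

## The Model

There are $K$ slots, numbered from the bottom, and a dummy slot $0$. Their click-through rates (CTRs) satisfy $0=x_0<x_1<\dots<x_K$, except in the subsection on equal CTRs. There are $n>K$ bidders. The *type* of bidder $j$ consists of a value $v_j>0$ per click and a class, UM or VM. Following Lv et al., we take the values in every profile, true or reported, to be distinct.

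A mechanism is deterministic and assigns a bidder $\pi_k$ to each slot $k\ge1$. We write $P_k$ for her *total* payment, so the price per click is $P_k/x_k$. All other bidders receive slot $0$ and pay $P_0=0$. The slot of bidder $j$ is $a_j$, and her *outcome* is $o_j=(a_j,P_{a_j})$. She can *afford* an outcome $(k,q)$ if $q\le v_jx_k$.

**Definition 1 (UM and VM).** A UM $j$ ranks outcomes $(k,q)$ by the utility $v_jx_k-q$. A VM ranks affordable outcomes above unaffordable ones. Among affordable outcomes she wants more clicks first and a lower payment second.

**Definition 2 (IC and IR).** A mechanism is *incentive compatible* (IC) if no bidder can obtain a strictly better outcome by misreporting her type. It is *individually rational* (IR) if every truthful bidder can afford her outcome.

**Definition 3 (LSW).** The *liquid social welfare* of an allocation $\Pi$ is $Wel(\Pi)=\sum_{k=1}^K v_{\pi_k}x_k$.

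**Definition 4 (Robustness).** A mechanism is *robust* if it agrees with VCG on profiles of UMs and with GSP on profiles of VMs.

## Warming Up: A Single Class

Suppose bidder $j$ sits in slot $l$. The most she would pay for a higher slot $k$ is her *offer*

$$
b_j(k)=\begin{cases}P_l+v_j(x_k-x_l)&\text{if $j$ is a UM,}\\ v_jx_k&\text{if $j$ is a VM.}\end{cases}
$$

A bidder in slot $0$ offers $v_jx_k$ whatever her class.

List the $K+1$ highest bidders as $\pi_0,\dots,\pi_K$ in increasing order of value, and set

$$
P_k=b_{\pi_{k-1}}(k),\qquad k=1,\dots,K. \tag{1}
$$

For VMs this is GSP. For UMs it unrolls to $P_k=\sum_{l<k}v_{\pi_l}(x_{l+1}-x_l)$, which is VCG. Both auctions therefore price a slot by an offer from below, and so does MPR.

## Private Classes

### Mechanism for Mixed Bidders with Private Classes

The following is Algorithm 1 of Lv et al., with their tie rule, written in total payments.

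**Mechanism 1 (MPR).** Maintain a list $\pi_0,\dots,\pi_m$ of the occupants of slots $0,\dots,m$. For $1\le k\le\min\{m+1,K\}$, the price $P_k$ is the larger of the offers made by the nearest UM and the nearest VM below slot $k$ in the list. A missing offer counts as $0$.

1. The $K$ highest bidders win, and the next highest is $\pi_0$. Put the winning VMs in slots $1,2,\dots$ in increasing order of value.
2. Insert the winning UMs in increasing order of value. UM $i$ takes the lowest slot $s\in\{1,\dots,m+1\}$ that maximizes $v_ix_s-P_s$. The occupants of slots $s,\dots,m$ move up by one, and prices are recomputed.
3. Charge each winner the final price of her slot.

A price depends only on the bidders below it, so an insertion at $s$ leaves $P_0,\dots,P_s$ unchanged.

Call the list *sorted* if values increase upward within each class. In a sorted list, the nearest bidder of each class makes the highest offer of that class. This is clear for VMs. For consecutive UMs $j,j'$ in slots $l<l'<k$, the price rule gives $P_{l'}\ge b_j(l')$, so $b_{j'}(k)\ge b_j(l')+v_j(x_k-x_{l'})=b_j(k)$. Hence, in a sorted list,

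$$
P_k=\max_{0\le l<k} b_{\pi_l}(k). \tag{2}
$$

**Example 1.** Let $(x_1,x_2)=(1,2)$, with two VMs of values $1$ and $3$ and a UM of value $5$. Step 1 gives prices $(1,6)$. The UM has utility $4$ in both slots and takes slot $1$. The winning VM moves to slot $2$ and pays $1+5=6$, exactly her limit. Had the tie gone upward, she would have stayed in slot $1$ and could have gained by reporting $4$. So the tie rule matters even when values are distinct.

### Game Theoretical Properties

Only the first lemma looks at the rounds of the algorithm.

**Lemma 1.** *After Step 1 and after every insertion, the list is sorted, every bidder in it can afford her slot, and every UM in it has strictly higher utility in her slot than in any lower slot.*

*Proof.* After Step 1 we have $P_k=v_{\pi_{k-1}}x_k$, and the claims hold. Suppose they hold just before UM $i$ is inserted at $s$, and let $\pi$ and $P$ describe that moment. Let $j$ be the highest UM in the list, or $\pi_0$ if there is none. Let $t$ be her slot, and put

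$$
L(k)=P_t+v_j(x_k-x_t),\qquad 0\le k\le m+1 .
$$

Then $P_k\ge L(k)$ for all $k$. Below $t$ this is the induction hypothesis, and above $t$ it holds because $L(k)$ is the offer of $j$. Only VMs sit above $j$, so

$$
P_{t+1}=L(t+1),\qquad P_k=\max\{L(k),\,v_{\pi_{k-1}}x_k\}\quad\text{for }k\ge t+2. \tag{3}
$$

For the first equality, note that a VM of value $v$ below $j$ has $vx_t\le P_t\le v_jx_t$. Thus $v\le v_j$ and $vx_{t+1}\le L(t+1)$.

The utility of $i$ in slot $k$ is

$$
v_ix_k-P_k=\big[v_ix_k-L(k)\big]-\big[P_k-L(k)\big].
$$

The first bracket is strictly increasing in $k$, since $v_i>v_j$, and the second is nonnegative. So a slot with $P_k=L(k)$ is strictly better for $i$ than every lower slot. In particular, no such slot lies above $s$, and (3) gives

$$
s>t,\qquad P_k=v_{\pi_{k-1}}x_k\quad\text{for } s<k\le m+1. \tag{4}
$$

Since $s>t$, the list stays sorted, and the claims persist for the bidders below $s$. Bidder $i$ strictly prefers $s$ to slots $1,\dots,s-1$ by the tie rule. She also strictly prefers it to slot $0$, which is worse than slot $t+1$. In particular she can afford $s$.

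Finally, consider a VM $h=\pi_{k-1}$ who is pushed up to slot $k$. Because $i$ chose $s$, we have $b_i(k)\le P_k$, and $P_k=v_hx_k$ by (4). Any VM below $h$ offers less than $v_hx_k$. So $h$ can afford the new price of slot $k$. ∎

From now on, slots and prices are the final ones. Bidders outside the list offer less than $\pi_0$ does, so (2) becomes

$$
P_k=\max\{b_j(k): a_j<k\},\qquad k=1,\dots,K. \tag{5}
$$

Refine the preference of each bidder $j$ to a strict total order $\succ_j$ on outcomes. A UM breaks ties in favor of the lower slot, and a VM orders her unaffordable outcomes in any fixed way.

**Lemma 2.** *With preferences taken from the reported types, the outcome of MPR has the following properties.*

*(a) If $(k,q)\succ_j o_j$, then $q\le P_k$, with equality only if $a_j<k$ and $P_k=v_jx_k$.*

*(b) For every $k\ge1$ there is a bidder $h$ with $a_h<k$ such that $(k,q)\succ_h o_h$ for all $q<P_k$.*

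*Proof.* (a) By Lemma 1 and (5), a UM holds the lowest slot that maximizes her utility. So $(k,q)\succ_j o_j$ forces $q<P_k$. A VM can afford $o_j$, so $(k,q)\succ_j o_j$ means either that $k=a_j$ and $q<P_k$, or that $k>a_j$ and $q\le v_jx_k$. In the latter case $v_jx_k\le P_k$ by (5).

(b) Take a bidder who attains the maximum in (5). ∎

**Corollary 1.** *MPR is robust.*

*Proof.* With a single class, the list is in increasing order of value by Lemma 1, and the price rule is (1). ∎

**Theorem 1.** *MPR is IR.*

*Proof.* Winners are covered by Lemma 1, and the others pay nothing. ∎

**Theorem 2.** *With distinct values and strictly increasing CTRs, MPR is IC.*

*Proof.* Suppose some bidder gains by misreporting. Unprimed symbols refer to the truthful run, primed symbols to the run with the misreport, and $\succ_j$ to true preferences. Let

$$
B=\{j: o'_j\succ_j o_j\}.
$$

The liar belongs to $B$. Bidders outside $B$ are therefore truthful, and Lemma 2(a) applies to them in both runs.

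*The set $B$ holds the same slots in both runs.* Let $j\in B$ and $k=a'_j$. By Lemma 2(a),

$$
P'_k\le P_k,\quad\text{with equality only if } a_j<k \text{ and } P_k=v_jx_k. \tag{6}
$$

Since $P'_0=P_0$, we have $k\ge1$. Suppose that $h=\pi_k$ is not in $B$. She has lost her slot to $j$, so her outcome has changed, and hence $(k,P_k)=o_h\succ_h o'_h$. Lemma 2(a) in the primed run gives $P_k\le P'_k$, with equality only if $P'_k=v_hx_k$. Together with (6), this forces $v_h=v_j$, which is impossible. Thus the members of $B$ receive $|B|$ distinct slots, all previously held by members of $B$. This proves the claim.

*The lowest of these slots gives a contradiction.* Call it $k$. Its new occupant $j$ has $a_j\ge k$, so $P'_k<P_k$ by (6). Choose $q$ with $P'_k<q<P_k$. By Lemma 2(b), some bidder $h$ with $a_h<k$ has $(k,q)\succ_h o_h$. She is not in $B$, by the choice of $k$, so also $(k,q)\succ_h o'_h$. Since $q>P'_k$, this contradicts Lemma 2(a) in the primed run. ∎

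The proof uses only that $B$ is nonempty and contains every liar. It therefore also shows that no coalition has a joint misreport that strictly benefits all its members.

### Approximation Ratio on LSW

**Theorem 3.** *With distinct values and strictly increasing CTRs, $Wel_{MPR}\ge\frac12 Wel_{OPT}$.*

*Proof.* For every bidder $j$ and slot $k\ge1$ we have $v_j(x_k-x_{a_j})\le P_k$. This follows from (5) if $a_j<k$, and otherwise the left side is nonpositive. By IR,

$$
v_jx_k\le v_jx_{a_j}+v_{\pi_k}x_k. \tag{7}
$$

Summing over the pairs $(j,k)$ of an optimal allocation gives $Wel_{OPT}\le 2\,Wel_{MPR}$. ∎

This completes the proof of the Main Theorem.

*Remark.* Inequality (7) is the *weak feasibility* condition of Paes Leme and Tardos (2010). Caragiannis et al. (2015), in proving their Theorem 4.1, show that every weakly feasible allocation is within a factor of about $1.282$ of the optimal welfare. That bound therefore applies to MPR as well. We do not reprove or use it here.

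For completeness we include the lower bound of Lv et al., using their instance.

**Theorem 4.** *No deterministic mechanism that is IC, IR and robust guarantees an approximation ratio below $5/4$ on LSW.*

*Proof.* Let $(x_1,x_2)=(1,2)$ and $0<\epsilon<1$. Take two VMs of values $\epsilon$ and $2+\epsilon$, and a third bidder. By robustness, the report $(1,\mathrm{VM})$ gives her slot $1$ for a payment of $\epsilon$.

Suppose the report $(4,\mathrm{UM})$ gives her slot $2$ for a payment of $q$. Then IC requires $8-q\ge4-\epsilon$, that is, $q\le4+\epsilon$. If her type were $(2+\epsilon/2,\mathrm{VM})$, she would get only slot $1$ from GSP, but could afford slot $2$ by reporting $(4,\mathrm{UM})$. This contradicts IC.

So with type $(4,\mathrm{UM})$ she does not get slot $2$. The LSW is then at most $8+2\epsilon$, while the optimum is $10+\epsilon$. Let $\epsilon\to0$. ∎

### Equal Click-Through Rates

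Strictness of the CTRs cannot be dropped from Theorem 2. Take CTRs $(1,1,2)$ and four UMs of values $1,2,3,4$. The tie rule puts the bidder of value $3$ in slot $1$, with utility $2$. If she reports $5$, she gets slot $3$ for a payment of $3$, and her utility is $3$.

Nor can another robust mechanism be fully IC for all weakly increasing CTRs. With CTRs $(1,1)$ and VMs of values $1,2,3$, GSP charges the top bidder $2$. By reporting $3/2$ she gets the same clicks for $1$. This secondary preference of a VM is the only thing that must be given up.

**Proposition 1.** *For distinct values and $0<x_1\le\dots\le x_K$, there is an IR and robust mechanism that obtains at least half of the optimal LSW, and in which no misreport raises a UM's utility or gives a VM more clicks at an affordable price.*

*Proof.* Run MPR with the strictly increasing CTRs $x_k^\delta=x_k+\delta+k\delta^2$ for $k\ge1$. On a fixed profile it makes finitely many comparisons between polynomials in $\delta$, so the run is the same for all small $\delta>0$. Output its allocation and the limits $P_k$ of its prices $P^\delta_k$. Robustness, IR, the welfare bound and the incentive constraints of UMs all pass to the limit.

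Suppose a misreport gives VM $i$ a slot $k$ with more clicks and with $P_k\le v_ix_k$. In that run, trace the price of slot $k$ downward. A price set by a UM in a slot $l\ge1$ equals $P_l^\delta$ plus her value times a difference of two positive CTRs, and that difference has no term linear in $\delta$. The trace ends at an offer $v_hx_s^\delta$ with $s\ge1$, where $h$ is a VM or $\pi_0$ and sits below $k$. Hence

$$
P_k^\delta=P_k+v_h\delta+O(\delta^2).
$$

The limit of (5) gives $v_hx_k\le P_k\le v_ix_k$, and $h\ne i$, so $v_h<v_i$. Thus $P_k^\delta<v_ix_k^\delta$ for small $\delta$. The misreport is then profitable for the CTRs $x^\delta$, contrary to Theorem 2. ∎

## Related Work

The VM model used here is that of Wilkens, Cavallo, and Niazadeh (2017). The mixed model, the mechanism MPR, and the statements of Corollary 1 and Theorems 1–4 are due to Lv et al. (2023). The ordering and affordability claims in Lemma 1 also appear in their analysis. Later work on mixed bidders takes up other questions. Xu et al. (2024) interpolate between the classes with allowance utilities, while Bei et al. (2025) and Jiang and Skoulakis (2026) study revenue.

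A second line of work, closer to our method, concerns stable matchings with prices. Demange and Gale (1985) proved truthfulness of the bidder-optimal outcome for continuous utilities, which excludes VMs. Aggarwal et al. (2009) allowed maximum prices and obtained a truthful mechanism for mixtures of VCG-type and GSP-type bidders. Their proof goes through a Hungarian-type algorithm, bidder optimality and Hwang's blocking lemma, and it assumes general position (see also Dütting, Henzinger, and Weber 2010).

Our set $B$, and the question whether it keeps its slots, are taken from proofs of the blocking lemma (Gale and Sotomayor 1985). Lemma 2(b) is an analogue of the known fact that minimum Walrasian prices are supported by indifferent bidders in a suitable order (see, for example, Hassidim and Mansour 2015). In MPR that order is simply the order of the slots, which removes the need to prove bidder optimality. The tie rule removes the need for general position. Finally, the summation in Theorem 3 is the known factor-2 argument for weakly feasible allocations (Caragiannis et al. 2015, Theorem 4.3).

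## Conclusion

For distinct values and strictly increasing CTRs, MPR prices each slot at the highest offer from below, keeps every bidder within her limit, and leaves no UM wanting a lower slot. Truthfulness and the factor $2$ follow from these facts alone. We have not determined the best ratio achievable by a truthful and robust mechanism. Inequality (7) links that question to the price of anarchy of GSP.
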